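# Fully Adaptive Robust Inventory Management with Fixed Order Costs: Polynomial Under Interval Demand, PSPACE-Hard Under a Budget of Uncertainty

Claude

*Autonomous unpublished manuscript*

This study asks whether the basic robust inventory problem with fixed order costs can be solved exactly when both the timing and the size of orders react to observed demand. The setting is a single item at a single installation, with zero lead time and $T$ periods. Under interval demand, we compute a policy with minimum worst-case cost in $O(T^3)$ arithmetic operations, for any initial inventory and arbitrary nonnegative time-varying costs. The algorithm is strongly polynomial. It extends to piecewise linear concave order costs, lost sales, and a price on demand deviations. When deviations are instead limited by the usual polyhedral budget of uncertainty, we prove that exact solution is PSPACE-hard. This holds even if variable order costs are zero and all fixed, holding, and backlogging costs equal one. Unless the polynomial hierarchy collapses, the budgeted problem therefore has no exact mixed integer linear formulation that can be built in polynomial time. Under the same assumption, no polynomial-time ordering rule is always optimal, even with free calls to an integer programming solver.

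*Keywords*: robust optimization; inventory management; lot sizing; dynamic programming; computational complexity

## 1. Introduction

Robust optimization (RO) describes uncertain data by a set and evaluates decisions by their worst outcome over that set. Much of its appeal lies in tractability. Bertsimas and Sim (2003, 2004) showed that a budget of uncertainty, which limits the total scaled deviation from nominal values, preserves the polynomial solvability of linear programs and of 0–1 problems with uncertain costs. For multistage problems, the appropriate model is the adjustable counterpart of Ben-Tal et al. (2004), in which each decision may depend on the data observed so far. This model is usually approximated, particularly when the adjustable decisions are discrete.

Inventory management with fixed order costs is the simplest important example. With known demand it is polynomially solvable (Wagner and Whitin 1958, Zangwill 1966). With independent discrete random demands it is #P-hard even without fixed costs (Halman et al. 2009). Scarf (1960) established the optimality of $(s,S)$ policies by an argument that requires nonincreasing fixed costs, and Gallego et al. (2001) and Chen and Sun (2012) obtained min-max and ambiguity-averse analogues. These results describe an optimal policy but give no polynomial algorithm for finding it.

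The robust inventory literature has proceeded mostly by restricting the policy. Bertsimas and Thiele (2006) fixed all orders in advance and bounded the cost of each period separately. Bienstock and Özbay (2008), Agra et al. (2016), and Rodrigues et al. (2021) studied the true worst-case cost of fixed plans, and the first of these papers also treated base-stock policies. Chen et al. (2023) optimized over cycle-based policies. For unrestricted policies, Bertsimas et al. (2010) proved that affine rules are optimal under interval demand with linear order costs and convex inventory costs (see also Iancu et al. 2013). Their theorem yields an exact polynomial algorithm for piecewise linear costs, but it excludes fixed costs. Halman and Nannicini (2025) gave approximation schemes for several adjustable problems with budgeted uncertainty, including a single-item inventory problem.

On the negative side, Guillaume et al. (2020) proved weak NP-hardness for fixed production plans under a budget on cumulative demands. Goerigk et al. (2022) and Grüne et al. (2026) proved PSPACE-completeness for multistage robust versions of combinatorial problems whose nominal versions are already NP-hard.

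The starting point of this study is the work of Solyalı et al. (2016). They posed the min-max inventory problem with fixed order costs, compared the main robust formulations, and found that the affinely adjustable one solved none of their 50-period instances within two hours. They proposed a facility location formulation that is polynomially solvable for nonpositive initial inventory and used it in a folding-horizon heuristic. All these formulations are substitutes for the problem of finding the best ordering policy. We ask whether that problem can itself be solved efficiently, and whether any reformulation could represent it exactly.

We make the following contributions.

- Under interval demand, we compute an optimal policy among all nonanticipative policies in $O(T^3)$ operations (Theorem 1 and Corollary 1). To our knowledge, this is the first exact polynomial algorithm for the fully adaptive problem with fixed order costs.
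- We show that this policy has at most $T-k+1$ reorder intervals in period $k$, each with one order-up-to level. The fixed costs need not be monotone.
- We show that the problem remains polynomial if each unit of deviation is given a price (Corollary 2).
- We prove that the problem is PSPACE-hard if the total deviation is limited by a polyhedral budget, even with stationary costs (Theorem 2). Under standard complexity assumptions, this rules out exact compact reformulations and exact polynomial-time folding-horizon rules (Corollary 3).

We define the problem in §2 and relate it to existing methods in §3. The algorithm is developed in §4 and the hardness results in §5. Conclusions follow in §6, and implementation details are given in the appendix.

## 2. Problem Description: The Fully Adaptive Single-Installation Problem

Let $\mathcal T=\{1,\dots,T\}$. The demand in period $k$ is $d_k=\bar d_k+\hat d_kz_k$, where $0\le\hat d_k\le\bar d_k$ and $|z_k|\le1$. We set $z_k=0$ when $\hat d_k=0$. Let $D$ be the box of all such demand vectors, and let

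$$D(\Gamma)=\Big\{d\in D:\ \sum_{k\in\mathcal T}|z_k|\le\Gamma\Big\}.$$

The initial inventory $I_1$ is given and may have either sign. In period $k$, the planner orders $u_k\ge0$ and receives the order immediately. Demand is then observed, and $I_{k+1}=I_k+u_k-d_k$. A *policy* $\pi$ specifies each $u_k$ as an arbitrary function of $d_1,\dots,d_{k-1}$. Its cost is

$$\mathrm{Cost}(\pi,d)=\sum_{k\in\mathcal T}\big[C_k(u_k)+H_k(I_k+u_k-d_k)\big].$$

As in Solyalı et al. (2016), the cost functions are

$$C_k(0)=0,\qquad C_k(u)=f_k+c_ku\ \ (u>0),\qquad H_k(x)=\max\{h_kx,-p_kx\},\tag{1}$$

with nonnegative coefficients. All data are rational and encoded in binary. The robust single-installation problem and its budgeted version are

$$\text{(RSP)}\quad \inf_\pi\sup_{d\in D}\mathrm{Cost}(\pi,d),\qquad\qquad \text{(RSP-B)}\quad Z(\Gamma)=\inf_\pi\sup_{d\in D(\Gamma)}\mathrm{Cost}(\pi,d).$$

We refer to the maximizing player as the adversary.

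Our algorithm applies to a more general problem. We call a function *piecewise linear* (PL) if it is continuous and has finitely many affine pieces. Consider

$$\text{(RSP-G)}\quad \inf_\pi\sup_{d\in D}\Big[\mathrm{Cost}(\pi,d)-\sum_{k\in\mathcal T}\psi_k(d_k)\Big]$$

under the following assumptions for each period $k$.

- The order cost is either *concave and uncapacitated*, meaning that $C_k(0)=0$ and $C_k(u)=\min_j\{f_{kj}+c_{kj}u\}$ for $u>0$ with finitely many pairs $f_{kj},c_{kj}\ge0$, or it is a *convex* PL function on a bounded interval $[0,U_k]$ of allowed orders.
- The inventory cost $H_k$ is any nonnegative PL function on $\mathbb R$.
- The deviation price $\psi_k$ is a convex PL function on the demand interval.
- Unmet demand is either backlogged or lost. In the latter case, $I_{k+1}=\max\{I_k+u_k-d_k,0\}$.

Let $n$ be the total number of affine pieces in the descriptions of all $C_k$, $H_k$, and $\psi_k$, counting at least one for each function. The RSP is a special case with $\psi_k=0$ and $n=O(T)$.

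## 3. Existing Methods and the Fully Adaptive Problem

### 3.1. Robust Formulations

The pure and budget of uncertainty formulations reviewed by Solyalı et al. (2016) choose all orders at time 0. The affinely adjustable formulation lets quantities react to demand but chooses the order dates at time 0. The facility location formulation assigns a fraction of each demand $d_k$ to an order period $t$. With zero initial inventory, this moves all uncertainty into the objective, where the method of Bertsimas and Sim (2003) applies.

**Remark 1.** For $t\le k$, a fraction of $d_k$ is not yet a known quantity, as Solyalı et al. point out. Consequently, the value of their formulation is not a worst-case guarantee for a policy. For example, let $T=\Gamma=1$, $I_1=c_1=f_1=0$, $h_1=p_1=1$, and $d_1\in[0,2]$. The formulation has value 0, whereas $Z(1)=1$. Their polynomiality result is therefore consistent with Theorem 2 below.

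### 3.2. Dynamic Programming

The standard recursion for the RSP-G starts from $V_{T+1}=0$ and sets

$$W_k(x)=H_k(x)+V_{k+1}(x),\tag{2}$$

$$G_k(y)=\max_{|d-\bar d_k|\le\hat d_k}\{W_k(y-d)-\psi_k(d)\},\tag{3}$$

$$V_k(x)=\min_u\{C_k(u)+G_k(x+u)\}.\tag{4}$$

With lost sales, $V_{k+1}(\max\{x,0\})$ replaces $V_{k+1}(x)$ in (2). All these functions are bounded below. We show in §4 that they are PL and that the extrema are attained.

A policy that always selects a minimizer in (4) has objective value at most $V_1(I_1)$ for every $d\in D$, as one sees by summing over the periods. Against any policy, an adversary who always selects a maximizer in (3) obtains at least $V_1(I_1)$. Thus the recursion solves the RSP-G.

**Remark 2.** The difficulty is the size of these functions. Fixed costs destroy convexity, so the worst demand may lie inside its interval. Even for $\psi_k=0$, the function $G_k$ is the upper envelope of two translates of $W_k$ and of horizontal segments generated by its local maxima. A direct count allows the number of pieces to grow by a constant factor in each period.

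## 4. An Exact Algorithm for Interval Demand

We control the number of pieces through a second quantity, the number of convex stretches of a function. We show that neither player's optimization can increase it.

This is a min-max analogue of the variation-diminishing property of Pólya frequency densities (Karlin 1968), a class of densities that Porteus (1971) used in stochastic inventory theory. It also resembles the monotonicity of the lap number for parabolic equations (Matano 1982). The proofs below do not depend on these results.

### 4.1. Convex Runs

Let $F$ be PL on $\mathbb R$, and let $N(F)$ be its number of maximal affine pieces. A *kink* is *convex* if the slope increases there and *concave* if it decreases. Read from left to right, the kinks split into *runs*, which are maximal sequences of consecutive kinks of one type. Let $\nu(F)$ be the number of convex runs. We use two elementary properties.

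**(P1)** Any given slope occurs on at most $2\nu(F)+1$ pieces of $F$. Indeed, there are at most $2\nu(F)+1$ runs, and the slopes are strictly monotone along each run.

**(P2)** Adding a PL function $H$ increases each of $N$ and $\nu$ by at most $N(H)-1$. Replacing $F(x)$ by $F(\max\{x,0\})$ increases each by at most one. Indeed, deleting a kink cannot increase $\nu$, whereas inserting a kink or changing its type increases $\nu$ by at most one.

The next two lemmas show that the operations in (3) and (4) transform $F$ into a PL function $\tilde F$ satisfying

$$\nu(\tilde F)\le\nu(F),\qquad N(\tilde F)\le N(F)+m\,(2\nu(F)+1),\tag{5}$$

where $m$ is the number of pieces of the cost or price involved.

**Lemma 1.** *Let $F$ be PL on $\mathbb R$, and let $K$ be a convex PL function with $m$ pieces on a compact interval $J$. Then each of*

$$\tilde F(x)=\min_{v\in J}\{F(x+v)+K(v)\}\qquad\text{and}\qquad\tilde F(x)=\max_{v\in J}\{F(x+v)-K(v)\}$$

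*is PL and satisfies (5).*

**Proof.** If $J$ is a point, $\tilde F$ is a translate of $F$. Otherwise, we prove that $\tilde F$ is PL and has the following properties.

(a) One can choose a kink of $F$ for each run of $\tilde F$, of the same type and in the same left-to-right order.

(b) Apart from pieces whose slopes belong to a fixed set of $m$ values, $\tilde F$ has at most $N(F)$ pieces.

Together with (P1), these imply (5). They are preserved when both $F$ and $\tilde F$ are negated, so it suffices to treat the minimum.

The function $\tilde F$ is continuous. The minimum is attained where $v$ is an endpoint or breakpoint of $K$, or where $x+v$ is a kink of $F$. Hence the graph of $\tilde F$ lies in finitely many lines, and $\tilde F$ is PL.

Set $K=+\infty$ outside $J$, and let $y(x)$ be the smallest minimizer of $F(y)+K(y-x)$. The usual exchange argument (Topkis 1978) shows that $y(\cdot)$ is nondecreasing. Suppose that $x<x'$ and $y=y(x)>y'=y(x')$. Convexity gives

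$$K(y'-x)+K(y-x')\le K(y-x)+K(y'-x').$$

Adding $F(y)+F(y')$ and using the optimality of $y'$ at $x'$, we find that $y'$ is also optimal at $x$. This contradicts the choice of $y$.

Suppose that $\tilde F$ is differentiable at $x$ with slope $\sigma$, and put $y=y(x)$. We have $\tilde F(x+\delta)\le F(y+\delta)+K(y-x)$ for all $\delta$, with equality at $\delta=0$. The one-sided derivatives of $F$ therefore satisfy

$$F'_-(y)\le\sigma\le F'_+(y).\tag{6}$$

Now take two points of differentiability $x<x'$, with slopes $\sigma,\sigma'$ and smallest minimizers $y\le y'$.

- If $\sigma<\sigma'$, then $F'_-(y)<F'_+(y')$ by (6). Thus $F$ has a convex kink in the closed interval $[y,y']$.
- If $\sigma>\sigma'$, then $y<y'$. Otherwise $y(\cdot)$ would be constant on $[x,x']$, and $\tilde F=F(y)+K(y-\cdot)$ would be convex there. By (6), $F'_+(y)>F'_-(y')$. Thus $F$ has a concave kink in the open interval $(y,y')$.

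Choose a point of differentiability before the first run of $\tilde F$, between every two consecutive runs, and after the last run. Applying the two statements to consecutive points gives one kink of $F$ for each run. These kinks are strictly ordered because closed and open intervals alternate. This proves (a).

For (b), consider a piece of $\tilde F$ whose slope is not the negative of a slope of $K$. The map $y(\cdot)$ is injective on this piece, since otherwise $\tilde F=F(y)+K(y-\cdot)$ on a subinterval. We can therefore choose an interior point $x$ for which $y(x)$ is not a kink of $F$. Assign to the piece of $\tilde F$ the piece of $F$ containing $y(x)$.

Suppose that two chosen points $x<x'$ are assigned the same piece of $F$. By monotonicity, $y(\cdot)$ maps $[x,x']$ into the interior of that piece. By (6), $\tilde F$ then has constant slope on $[x,x']$, so $x$ and $x'$ lie on one piece of $\tilde F$. The assignment is thus injective, which proves (b). □

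Concave order costs require a different argument.

**Lemma 2.** *Let $F$ be PL on $\mathbb R$ and bounded below. Let $C(0)=0$ and $C(u)=\min_{1\le j\le m}\{f_j+c_ju\}$ for $u>0$, where $f_j,c_j\ge0$. Then the minimum in*

$$\tilde F(x)=\min_{u\ge0}\{C(u)+F(x+u)\}$$

*is attained, and $\tilde F$ is PL and satisfies (5).*

**Proof.** Since $f_j\ge0$, we have $\tilde F=\min\{F,M_1,\dots,M_m\}$, where

$$M_j(x)=f_j-c_jx+\min_{y\ge x}\{F(y)+c_jy\}.\tag{7}$$

The function minimized in (7) is PL and bounded below on $[x,\infty)$, so its minimum is attained at $x$ or at a kink. This gives attainment and shows that $\tilde F$ is PL. Clearly $\tilde F\le F$.

Suppose that $\tilde F(x)<F(x)$. Then $\tilde F(x)=f_j+c_j(y-x)+F(y)$ for some $j$ and some $y>x$. The affine function $\xi\mapsto f_j+c_j(y-\xi)+F(y)$ lies above $\tilde F$ near $x$ and touches it at $x$. We obtain the following statement.

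(i) If $\tilde F(x)<F(x)$, then $x$ is not a convex kink of $\tilde F$. If $\tilde F$ is also differentiable at $x$, its slope there is one of $-c_1,\dots,-c_m$.

We deduce a second statement.

(ii) If $\tilde F=F$ at $a$ and at $b$, and $F$ is convex on $[a,b]$, then $\tilde F=F$ on $[a,b]$.

If (ii) failed, there would be a subinterval with $\tilde F=F$ at its ends and $\tilde F<F$ inside. By (i), $\tilde F$ is concave on this subinterval and so lies on or above the common chord. The convex function $F$ lies on or below that chord, a contradiction.

Let $x$ be a convex kink of $\tilde F$. By (i), $\tilde F(x)=F(x)$. Since $\tilde F\le F$,

$$F'_-(x)\le\tilde F'_-(x)<\tilde F'_+(x)\le F'_+(x),$$

so $x$ is a convex kink of $F$. Choose one kink from each convex run of $\tilde F$. Between two consecutive chosen kinks, $\tilde F$ is not convex, and by (ii) neither is $F$. The chosen kinks therefore belong to different convex runs of $F$. Hence $\nu(\tilde F)\le\nu(F)$.

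By (P1), at most $m(2\nu(F)+1)$ pieces of $\tilde F$ have a slope in $\{-c_1,\dots,-c_m\}$. On every other piece, $\tilde F=F$ by (i), so that piece is contained in a piece of $F$. By (ii), no piece of $F$ contains two of them. This proves (5). □

### 4.2. The Algorithm and the Optimal Policy

The algorithm carries out (2)–(4), storing each function as the sorted list of its maximal pieces.

**Theorem 1.** *The RSP-G is solvable in strongly polynomial time. Each of $W_k$, $G_k$, and $V_k$ has $O(n^2)$ pieces, and all these functions can be computed in a total of $O(n^3)$ arithmetic operations and comparisons. An optimal order for any period and inventory level can then be found in $O(n^2)$ operations.*

**Proof.** We start from $N(V_{T+1})=1$ and $\nu(V_{T+1})=0$. By (P2), step (2) increases each of $N$ and $\nu$ by at most $N(H_k)$. Step (3) is covered by Lemma 1 with $K(v)=\psi_k(-v)$. Step (4) is covered by Lemma 1 or Lemma 2, according to the type of $C_k$.

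Only step (2) can increase $\nu$, so every function in the recursion has $\nu\le\sum_kN(H_k)\le n$. By (5), each input piece then contributes at most $2n+1$ to $N$. Every function therefore has at most $1+n(2n+1)$ pieces.

The appendix shows that each input piece is processed in $O(n^2)$ operations and that all numbers have polynomial encoding length. Finally, a minimizer in (4) is found by one scan of the breakpoints of $C_k$ and $G_k$. □

For the costs (1), the optimal policy has a much shorter description than the value functions.

**Corollary 1.** *For the RSP, one can compute in $O(T^3)$ operations a policy that is optimal for every initial inventory and has the following form. In period $k$ there are at most $T-k+1$ disjoint open intervals, each with an order-up-to level. If $I_k$ lies in one of them, the planner orders up to its level. Otherwise, no order is placed.*

**Proof.** Each $H_t$ has at most one kink, so $\nu(G_k)\le T-k+1$. Put $L(y)=c_ky+G_k(y)$ and $\mu(x)=\min_{y\ge x}L(y)$. It is optimal to order exactly on the open set $O=\{x:L(x)>f_k+\mu(x)\}$.

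Since $L>\mu$ on $O$, the function $\mu$ is constant on each component $(a,b)$ of $O$. For $x\in(a,b)$, a minimizer $S$ of $L$ on $[x,\infty)$ satisfies $L(S)=\mu(S)$ and so lies outside $O$. Hence $b\le S<\infty$, and the level $S$ is optimal throughout $(a,b)$.

At the finite endpoints of a component, $L=f_k+\mu$. Thus $L$ has negative slope just to the left of $b$ and, if $a$ is finite, positive slope just to the right of $a$. The last piece of $L$ has nonnegative slope. These alternating slopes force at least as many convex runs as there are components. Since $\nu(L)=\nu(G_k)$, the bound follows. One right-to-left scan of $L$ gives the components and their levels in $O(T^2)$ operations per period. □

The functions $\psi_k$ provide a tractable way to moderate conservatism. The guarantee below has the form used in globalized robust optimization (Ben-Tal et al. 2006) and robust satisficing (Long et al. 2023). For fixed plans, Rodrigues et al. (2021) used a related Lagrangian relaxation of the budget.

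**Corollary 2.** *For the costs (1) and any rational $\lambda\ge0$, one can compute in $O(T^3)$ operations the smallest number $\tau(\lambda)$ for which some policy $\pi$ satisfies*

$$\mathrm{Cost}(\pi,d)\le\tau(\lambda)+\lambda\sum_{k\in\mathcal T}|z_k|\qquad\text{for all }d\in D,$$

*together with such a policy. For every $\Gamma\ge0$, its cost on $D(\Gamma)$ is at most $\tau(\lambda)+\lambda\Gamma$.*

**Proof.** Apply Theorem 1 with $\psi_k(d)=\lambda|d-\bar d_k|/\hat d_k$, taking $\psi_k=0$ if $\hat d_k=0$. □

## 5. The Effect of a Budget of Uncertainty

We now show that replacing this price by a limit makes the problem PSPACE-hard. Throughout §§5.1 and 5.2,

$$I_1=0,\qquad c_k=0,\qquad f_k=h_k=p_k=1\quad(k\in\mathcal T).\tag{8}$$

We divide the horizon into blocks that interact only through the remaining budget. In each block, the adversary can convert budget into cost at rate one, but only by spending one of two specific amounts. In some blocks the adversary chooses between the amounts, and in others the planner does. Exhausting the budget without waste then amounts to winning a subset-sum game.

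### 5.1. Two Types of Blocks

A block has parameters $\ell,\alpha,\beta,\hat d$, where $\ell$ is a positive integer, $0<\alpha<\beta$, $1\le\ell(\beta-\alpha)\le2$, and $0<\hat d\le1$. It consists of:

- an opening period with demand $M+\hat dz$, where $M$ is a large number;
- a group of $\ell$ periods with known demands $\alpha,0,\dots,0$;
- a group of $\ell$ periods with known demands $\beta-\alpha,0,\dots,0$.

Write $M+y$ for the inventory after ordering in the opening period. That period ends with inventory $x=y-\hat dz$. The *block cost* comprises all costs in the block except the fixed cost of the opening period. Define

$$\Phi(x)=|x|+\min\big\{2,\ \ 1+\ell|x-\alpha|,\ \ \ell|x-\alpha|+\ell|x-\beta|\big\}.\tag{9}$$

**Lemma 3.** *The block cost is at least $\Phi(x)$. If $x\le\beta$, the planner can achieve $\Phi(x)$ and end the block with nonpositive inventory.*

**Proof.** The opening period contributes $|x|$. The other $2\ell$ periods cost $\ell|x-\alpha|+\ell|x-\beta|$ if they contain no order, and at least 2 if they contain two or more.

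Suppose that they contain one order, of size $x'-x$, placed after $j$ of them have elapsed. If $j\ge\ell$, their cost is at least $1+\ell|x-\alpha|$. If $j<\ell$, it is

$$1+j|x-\alpha|+(\ell-j)|x'-\alpha|+\ell|x'-\beta|\ \ge\ 1+j|x-\alpha|+(\ell-j)(\beta-\alpha).$$

The right-hand side is at least $\min\{1+\ell|x-\alpha|,\,2\}$ because $\ell(\beta-\alpha)\ge1$. This proves the lower bound.

Now let $x\le\beta$. Placing no order gives the third term of the minimum in (9). Ordering $\beta-x$ at the start of the second group costs at most the second term. If $x\le\alpha$, ordering $\alpha-x$ and $\beta-\alpha$ at the starts of the two groups costs at most 2. If $\alpha<x\le\beta$, placing no order costs $\ell(\beta-\alpha)\le2$. Each plan ends with inventory $0$ or $x-\beta$. □

For $g\in[0.74,0.76]$, Table 1 defines two blocks, each with a reference cost $\kappa$. Both satisfy the conditions above.

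**Table 1. Block Parameters**

| Type | $\ell$ | $\alpha$ | $\beta$ | $\hat d$ | $\kappa$ |
|---|---|---|---|---|---|
| A (adversary chooses) | $1$ | $1-g/2$ | $2$ | $(2+g)/(4g)$ | $2-g/2$ |
| P (planner chooses) | $9$ | $g+1/9$ | $g+1/9+1/5$ | $1/(10g)$ | $2$ |

A choice $b\in\{0,1\}$ corresponds to spending $gb$ units of budget. The adversary will rely on the condition

$$|z|\le gb\qquad\text{and}\qquad\Phi(y-\hat dz)\ge\kappa+gb.\tag{10}$$

Writing $s=|z|$, the planner will rely on the condition

$$y-\hat dz\le\beta\qquad\text{and}\qquad\Phi(y-\hat dz)\le\kappa+s-\tfrac1{20}|s-gb|.\tag{11}$$

**Lemma 4.** *In a block of type A, the following statements hold.*

(a) *For every $y$ and each $b\in\{0,1\}$, some $z$ satisfies (10).*

(b) *For $y=\alpha/2$ and every $z\in[-1,1]$, some $b\in\{0,1\}$ satisfies (11).*

**Proof.** From (9), $\Phi(x)$ equals $2-x$ for $x\le\alpha-1$, equals $1+|x|+|x-\alpha|$ on $[\alpha-1,1]$, and equals $x+2-\alpha$ on $[1,2]$. Put $w=|x-\alpha/2|$ and $r=1-\alpha/2$. Then $r=g\hat d$ and $\kappa+g=1+2r$. For $x\le2$ we obtain

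$$\Phi(x)=\begin{cases}\kappa,& w\le\alpha/2,\\ \kappa+g-2(r-w),&\alpha/2\le w\le r,\\ \kappa+g+(w-r),& w\ge r.\end{cases}\tag{12}$$

For $x>2$, we have $\Phi(x)>3>\kappa+g$.

(a) Since $\Phi\ge\kappa$, the choice $z=0$ works for $b=0$. For $b=1$, choose $z=\pm g$ so that $x$ lies at distance $r$ from $y$ in the direction away from $\alpha/2$. Then $w\ge r$ and $\Phi(x)\ge\kappa+g$.

(b) Here $w=\hat ds$ and $x<2$. In the three cases of (12), $\Phi(x)-\kappa-s$ equals

$$-s,\qquad-(2\hat d-1)(g-s),\qquad-(1-\hat d)(s-g),$$

respectively. Since $0.9\le\hat d\le0.93$, condition (11) holds with $b=0$ in the first case and with $b=1$ in the other two. □

**Lemma 5.** *In a block of type P, the following statements hold.*

(a) *For every $y$, some $b\in\{0,1\}$ and some $z$ satisfy (10).*

(b) *For each $b\in\{0,1\}$, there is a $y\ge0$ such that (11) holds for all $z\in[-1,1]$.*

**Proof.** Put $g'=g+1/5$. From (9),

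$$\Phi(x)=\begin{cases}2+|x|,& x\le g,\\ 2+g-8(x-g),& g\le x\le\alpha,\\ 2+g-10(g'-x),&\alpha\le x\le g',\\ 2+g+(x-g'),& g'\le x\le\beta.\end{cases}\tag{13}$$

For $x>\beta$, we have $\Phi(x)\ge x+9/5>2+g$. Note that $g\hat d=1/10$, $\hat d<0.14$, and $8\hat d>1.05$.

(a) If $y\notin(g,g')$, then $\Phi(y)\ge2$, and we take $b=z=0$. Otherwise, one endpoint of $(g,g')$ lies within $1/10=g\hat d$ of $y$. It can be reached with $|z|\le g$, and $\Phi$ equals $2+g$ there. We take $b=1$.

(b) For $b=0$, take $y=0$. Then $|x|=\hat ds<g$ and $\Phi(x)=2+\hat ds$, which gives (11).

For $b=1$, take $y=g+1/10$, the midpoint of $[g,g']$. Then $0<x<\beta$. If $s\le g$, the point $x$ lies in $[g,g']$ at distance $\hat d(g-s)$ from the nearer endpoint. By (13),

$$\Phi(x)-2-s\le-(8\hat d-1)(g-s).$$

If $s>g$, the point $x$ lies at distance $\hat d(s-g)$ outside $[g,g']$, and

$$\Phi(x)-2-s\le-(1-\hat d)(s-g).$$

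Both inequalities imply (11). □

### 5.2. The Reduction

In a *subset-sum game*, a universal and an existential player alternately select one number from each of a given sequence of pairs of natural numbers. The existential player wins if the selected numbers sum to a given target. With binary encoding, deciding whether this player has a winning strategy is PSPACE-complete (Fearnley and Jurdziński 2013, Lemma 2, building on Travers 2006).

Subtract the smaller member of each pair from both members and from the target. The game then has nonnegative integers $a_1,\dots,a_q$ and a target $A$. The owner of move $i$ selects $b_i\in\{0,1\}$, and the existential player wins if $\sum_{i\le q}a_ib_i=A$. By appending moves with $a_i=0$, we make $q$ a multiple of four. We may assume that $0\le A\le\sum_ia_i$, since otherwise the answer is immediate. Set

$$\varepsilon=\frac1{100(1+\sum_ia_i)},\qquad g_0=\frac34-\frac{\varepsilon A}{q},\qquad\Gamma=\frac{3q}4,\qquad M=8q.$$

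We concatenate $2q$ blocks. For $i\le q$, block $i$ has parameter $g_i=g_0+\varepsilon a_i$. It is of type A if move $i$ is existential and of type P otherwise. The last $q$ blocks are of type A with $g_i=g_0$. All $g_i$ lie in $[0.74,0.76]$, and the construction takes polynomial time. With $\kappa_i$ denoting the reference cost of block $i$, define

$$\Theta=\Gamma+\sum_{i=1}^{2q}(1+\kappa_i)<7q.$$

Since $\Gamma=qg_0+\varepsilon A$, every $b\in\{0,1\}^{2q}$ satisfies

$$\sum_{i=1}^{2q}g_ib_i-\Gamma=g_0\Big(\sum_{i=1}^{2q}b_i-q\Big)+\varepsilon\Big(\sum_{i=1}^qa_ib_i-A\Big).\tag{14}$$

The last term has absolute value at most $1/100$.

**Theorem 2.** *Deciding whether the optimal value of the RSP-B is at least a given rational number is PSPACE-hard, even if $\Gamma$ is an integer and the data satisfy (8).*

**Proof.** We show that $Z(\Gamma)\ge\Theta$ if the existential player wins, and that $Z(\Gamma)\le\Theta-\varepsilon/20$ otherwise.

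Suppose first that the existential player has a winning strategy, and fix any policy. In each block, the adversary observes $y$ and proceeds as follows.

- In a block $i$ of type P, it takes $b_i$ and $z$ from Lemma 5(a) and treats $b_i$ as the universal player's move.
- In a block $i\le q$ of type A, it takes $b_i$ from the winning strategy and $z$ from Lemma 4(a).
- In block $q+i$, it sets $b_{q+i}=1-b_i$ and takes $z$ from Lemma 4(a).

Both terms on the right of (14) vanish, so $\sum_ig_ib_i=\Gamma$. By (10), the demand vector belongs to $D(\Gamma)$. If every block opens with an order, Lemma 3 and (10) give a total cost of at least $\sum_i(1+\kappa_i+g_ib_i)=\Theta$.

If some opening period $k$ has no order, then $|I_k|+|I_{k+1}|\ge d_k\ge M-1>\Theta$. The amount $|I_{k+1}|$ is charged in period $k$. The amount $|I_k|$ is charged in period $k-1$, or is zero if $k=1$. Thus $Z(\Gamma)\ge\Theta$.

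Suppose now that the existential player has no winning strategy. The game is finite, so the universal player has one. The planner opens each block by ordering up to $M+y$, with $y$ chosen as follows.

- In a block $i$ of type P, it takes $b_i$ from the universal player's strategy and $y$ from Lemma 5(b).
- In a block $i$ of type A, it uses $y=\alpha/2$. After observing the opening demand, it takes $b_i$ from Lemma 4(b). If $i\le q$, it treats $b_i$ as the existential player's move.

The planner completes each block as in Lemma 3. Every block then starts with nonpositive inventory, so the opening orders are feasible. This defines a nonanticipative policy.

Fix $d\in D(\Gamma)$. Let $s_i$ be the budget spent in block $i$, and put $\bar s=\sum_is_i\le\Gamma$. Since the universal player wins, $\sum_{i\le q}a_ib_i\ne A$. If $\sum_ib_i=q$, the right-hand side of (14) has absolute value at least $\varepsilon$. Otherwise, its absolute value is at least $g_0-1/100>\varepsilon$. Summing (11) over the blocks gives

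$$\Theta-\mathrm{Cost}(\pi,d)\ \ge\ \Gamma-\bar s+\frac1{20}\sum_i|s_i-g_ib_i|\ \ge\ \frac1{20}\Big|\Gamma-\sum_ig_ib_i\Big|\ \ge\ \frac{\varepsilon}{20}.$$

Hence $Z(\Gamma)\le\Theta-\varepsilon/20$. □

**Remark 3.** The set $D(\Gamma)$ is also described by the nested budgets $\sum_{t\le k}|z_t|\le\min\{k,\Gamma\}$, $k\in\mathcal T$. Theorem 2 therefore applies to fully adaptive policies under the uncertainty sets of Bertsimas and Thiele (2006). The gap $\varepsilon/20$ may be exponentially small, so the theorem does not exclude approximation schemes.

### 5.3. Consequences for Modeling

NP-hardness would leave open the possibility of an exact integer programming formulation. PSPACE-hardness gives a stronger conclusion. Below, an NP oracle represents an exact mixed integer linear programming solver whose running time is not counted.

**Corollary 3.** *The following statements hold even for instances satisfying (8).*

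(a) *Unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time procedure maps every instance of the RSP-B to a mixed integer linear minimization problem with optimal value $Z(\Gamma)$.*

(b) *Unless $\mathrm{NP}^{\mathrm{NP}}=\mathrm{PSPACE}$, no deterministic rule that computes each order from the instance and the past demands, in polynomial time with an NP oracle, guarantees cost at most $Z(\Gamma)$ for all instances and all rational $d\in D(\Gamma)$.*

**Proof.** (a) The universal player would win exactly when the formulation has a feasible solution of value at most $\Theta-\varepsilon/20$. Mixed integer linear feasibility is in NP, and PSPACE is closed under complementation.

(b) Suppose that such a rule exists, and put $\delta=\varepsilon/(1000q)$. Modify the adversary in the proof of Theorem 2 by rounding each $z$ toward zero to a multiple of $\delta$. The budget is still respected. Each $\Phi$ has Lipschitz constant at most 19 and $\hat d\le1$, so the lower bound on the total cost falls by at most $38q\delta<\varepsilon/20$.

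Consequently, if the existential player wins, the rule costs more than $\Theta-\varepsilon/20$ on some $d\in D(\Gamma)$ whose scaled deviations are multiples of $\delta$. If the universal player wins, the guarantee of the rule excludes such a vector. A vector of this kind has polynomial encoding length. Guessing it and simulating the rule places the subset-sum game in $\mathrm{NP}^{\mathrm{NP}}$. □

Either equality would collapse the polynomial hierarchy. Part (b) covers, in particular, polynomial-time folding-horizon rules that solve a new mixed integer program in each period.

## 6. Conclusions

We have shown that fixed order costs do not prevent the exact solution of the fully adaptive robust inventory problem. Under interval demand, an optimal policy can be computed in $O(T^3)$ operations without fixing order dates or restricting decision rules. Its value provides an exact worst-case benchmark for the formulations and heuristics in the literature.

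The way conservatism is controlled has a decisive effect on complexity. Charging the adversary for deviations leaves the problem polynomial, whereas limiting the same deviations by a budget makes it PSPACE-hard.

Our results concern one installation with zero lead time, and we have not tested the policies computationally. The hardness proof uses time-varying demand data and the fractional deviations allowed by the polyhedral budget. It leaves open the case of stationary demand data, as well as membership of the RSP-B in PSPACE.

## Appendix

This appendix completes the proof of Theorem 1.

**Number of operations.** Step (2) is a merge of sorted lists, preceded by a truncation in the case of lost sales. For the minimum in Lemma 1, restrict $v$ to one piece $[a,b]$ of $K$, on which $K(v)=e+cv$. The restricted minimum is

$$e-cx+\min_{x+a\le y\le x+b}F_c(y),\qquad F_c(y)=F(y)+cy.$$

The inner minimum is the least of $F_c(x+a)$, $F_c(x+b)$, and the values of $F_c$ at the kinks in $[x+a,x+b]$. As $x$ increases, kinks enter and leave this window in the same order. The least kink value is thus a step function with $O(N(F))$ steps. The standard sliding-window method with a double-ended queue computes it in $O(N(F))$ operations, and two merges then give the restricted minimum. Maxima are handled by negation. Each function (7) is obtained by one right-to-left scan.

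We incorporate the pieces of $K$ from left to right, merging each restricted optimum into the current envelope and joining collinear adjacent pieces. Every intermediate envelope is an instance of Lemma 1 with $K$ restricted to a subinterval. For a concave order cost, we start from $F$ and incorporate $M_1,\dots,M_m$ in turn. Every intermediate envelope is then an instance of Lemma 2. By (5), all these envelopes have $O(n^2)$ pieces. Each input piece therefore requires $O(n^2)$ operations, for a total of $O(n^3)$.

**Encoding length.** For the analysis, rescale quantities and costs so that all input slopes, intercepts, breakpoints, and interval endpoints are integers. This increases the encoding length polynomially. Let $B\ge2$ bound the sum of their absolute values.

Steps (3) and (4) either retain a slope or introduce an input slope, up to sign. Step (2) adds a slope of $H_k$ to an existing slope or to zero. Hence all slopes of $W_k$, $G_k$, and $V_k$ are integers of absolute value at most $B$.

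Suppose that all intercepts of $F$ are multiples of $1/\Delta$. Let $\Delta'$ be $\Delta$ times the product of the absolute slope jumps at the kinks of $F$, so that $\Delta'\le\Delta(2B)^{N(F)}$. Every kink $t$ and its value $F(t)$ are multiples of $1/\Delta'$.

Each piece of $\tilde F$ lies on a line of one of two kinds. The first is an integer translate of a line containing a piece of $F$. The second has the form $x\mapsto F(t)\pm(e+c(t-x))$, where $t$ is a kink and $e,c$ are integers from the input. In both cases, the intercept is a multiple of $1/\Delta'$. Step (2) introduces no new denominator. After the $2T$ optimization steps, the common denominator therefore has $O(Tn^2\log B)$ bits.

Finally, if the intercepts of $F$ are bounded in absolute value by $R\ge1$, its kinks satisfy $|t|\le2R$. The same descriptions bound the new intercepts by $O(B^2R)$. Their integer parts thus have $O(T\log B)$ bits throughout. All other numbers used in a merge are obtained from at most a constant number of such lines and kinks by a constant number of arithmetic operations. They too have polynomial encoding length. □
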